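# Exact Distributed Optimization with Time-Varying Costs: The Critical Hölder Exponent Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents can track the minimizer of a sum of time-varying strongly convex costs exactly by using the signum function. Smooth algorithms without a model of the variation reach only a neighborhood of it. We locate the boundary between these behaviors. For every $\gamma<1/2$ and every connected graph, we construct a finite-dimensional algorithm with bounded states, $\gamma$-Hölder dynamics and $\gamma$-Hölder outputs whose tracking error is zero after a prescribed time. This holds for every initial state and every solution. The algorithm uses only local gradients and exchanges $O(n)$ scalar signals in dimension $n$. For $\gamma>1/2$, even asymptotic tracking is impossible on all graphs of sufficiently large diameter, although the agents may also measure Hessians and mixed derivatives.

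## I. INTRODUCTION

Consider $N$ agents, each holding a private cost $f^i$, that must follow

$$x^\star(t)=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^N f^i(x,t),\qquad t\ge0. \tag{1}$$

A central solver can use a prediction-correction flow [2]. In a network, the established way to obtain zero error is to use signum terms [3]–[5]. Esteki and Kia [1] removed these terms, together with the inversion of Hessians, and obtained a bound on a residual error. Their work raises the question of how much nonsmoothness exactness requires.

Each known way of avoiding the discontinuity has a price. Shrinking boundary layers [3] have no modulus of continuity that is uniform in time. Smooth algorithms must contain a model of the time variation [6]. Signed fractional powers [7] speed up convergence, but they vanish with the error and do not by themselves cancel a persistent drift. Exact differentiators likewise use a discontinuity [8] or store a window of the input [9].

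We show that exact tracking is possible at every Hölder exponent below $1/2$ and impossible above it. To our knowledge, this threshold is new. The main step is a Hölder continuous substitute for the relay $\dot y=\operatorname{sgn}\sigma$. It stores estimates at infinitely many time scales in finitely many real coordinates.

Several ideas are borrowed. Continuous vector fields with pervasive nonuniqueness go back to Lavrentieff and Hartman [10]. The obstacle to storing digits in a continuous system is metastability [11]. We use clocked registers as in [12], random embeddings as in [13], [14], a variant of the interleaving distance [15], and a choice of scales familiar from convex integration [16]. The outer loop is a signed version of the saddle-point flow of [17], with a fixed-time reset [18].

*Notations:* The graph is undirected and connected, with weights $a_{ik}$, Laplacian $L$ and nonzero eigenvalues $\lambda_2\le\dots\le\lambda_N$. We also write $L$ for $L\otimes I_n$. The projection onto $[-1,1]$ is $\operatorname{sat}$, and $s_\pm=\max(\pm s,0)$. The letter $C$ denotes constants that are independent of the scale index.

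## II. PROBLEM SETTING

Fix $0<m\le l$ and $C_0,C_1>0$.

**Assumption II.1.** Each $f^i(\cdot,t)$ is $m$-strongly convex with $l$-Lipschitz gradient, and

$$\|\nabla f^i(0,t)\|\le C_0,\qquad \|\nabla f^i(x,t)-\nabla f^i(x,t')\|\le C_1(1+\|x\|)|t-t'|.$$

We call such costs *admissible*. Their Hessians may differ between agents and vary in time.

In a *distributed algorithm*, agent $i$ has a finite-dimensional state $\mathbf z^i$, and its estimate of $x^\star$ is a function of $(t,\mathbf z^i)$. The derivative $\dot{\mathbf z}^i$ depends on $t$, on the states of $i$ and its neighbors, and on current measurements of $f^i$. These measurements are taken at finitely many points determined by $(t,\mathbf z^i)$.

An algorithm has *regularity $\gamma$* on a family of costs if the following hold uniformly in time and over the family:

1. On bounded sets of states, the estimates and the closed-loop right-hand sides are bounded and $\gamma$-Hölder in the states.
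2. The solutions from any given initial state exist for all $t\ge0$ and stay in a bounded set.

Solutions need not be unique, so we require exactness of all of them.

## III. MAIN RESULT

**Theorem III.1.** *Let $0<\gamma<1/2$ and $T>0$. On every connected graph there is an algorithm of regularity $\gamma$ with the following property. For all admissible costs, all initial states and all solutions, every agent's estimate equals $x^\star(t)$ for $t\ge T$.*

*The algorithm is periodic in time. Each agent has $O_\gamma(n)$ states, broadcasts $8n+4$ scalar signals and measures its gradient at four points. Its dynamics is Lipschitz in the measurements and received signals.*

**Theorem III.2.** *Let $\gamma>1/2$, and consider an algorithm of regularity $\gamma$ on the smooth admissible quadratic costs. Suppose that one of the following holds.*

*(a) The diameter $d$ of the graph satisfies $\gamma+\gamma^2+\dots+\gamma^{d+1}>1$. The agents may measure $\nabla f^i$, $\nabla_{xx}f^i$ and $\nabla_{xt}f^i$.*

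*(b) The graph is arbitrary, the agents measure gradients only, and the dynamics is Lipschitz in these measurements.*

*Then, from every initial state, some such costs have a solution whose tracking error does not tend to zero.*

### A. The algorithm

The algorithm is built from the following device, which we call a *relay*.

**Theorem III.3.** *Let $0<\gamma<1/2$. There are bounded maps $F(t,z,\sigma,\zeta)$ and $H(t,z)$, with $t\in[0,1]$, $z$ in a Euclidean space and $\sigma,\zeta\in\mathbb R$, that are $\gamma$-Hölder in $(t,z)$. Moreover $F$ is Lipschitz in $(\sigma,\zeta)$ and $H(0,0)=0$. There are also sequences*

$$\theta_j\downarrow0,\qquad V_j\to\infty,\qquad \theta_jV_j^2/\theta_{j-1}\to0$$

*with the following property. Let $j\ge1$, and let $\sigma,\zeta$ be continuous on $[0,t_1]$ with $\zeta\le\theta_{j-1}$. For every solution of $\dot z=F(t,z,\sigma,\zeta)$, $z(0)=0$, the output $y=H(t,z)$ satisfies:*

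*(i) $|y(t)-y(t')|\le\theta_j+V_j|t-t'|$.*

*(ii) On any interval $I$ where $\zeta\ge2\theta_j$, there is a 2-Lipschitz function $\hat y$ with $|y-\hat y|\le\theta_j$. It satisfies $\dot{\hat y}\operatorname{sgn}\sigma\ge1$ at almost every $t$ for which $|\sigma|\ge\theta_j$ throughout $I\cap[t-\theta_j/V_j,\,t+\theta_j/V_j]$.*

We first describe one run, in an internal time $s\in[0,1]$. Agent $i$ operates $2n$ relays. The first $n$ outputs, multiplied by a gain $\beta_x$, form $x^i$. The others, multiplied by a gain $\beta_r$, form $r^i$. Let $\mu(s)\in[0,1]$ be Lipschitz, equal to 0 for $s\le0.05$ and to 1 for $s\ge0.1$. Put

$$g^i(x,s)=\mu(s)\nabla f^i(x,t)+(1-\mu(s))mx,$$

where $t$ is the current real time. The relays receive the components of $\sigma^i=(\sigma_x^i,\sigma_r^i)$ and a common second input $\zeta^i$:

$$\begin{aligned}
\sigma_x^i&=-g^i(x^i,s)-\textstyle\sum_k a_{ik}(r^i-r^k),\\
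\sigma_r^i&=\textstyle\sum_k a_{ik}(x^i-x^k),\\
\frac{do^i}{ds}&=\Big(\max\big\{\|\sigma^i\|_\infty,\ \max_{k\sim i}\zeta^k\big\}-\zeta^i\Big)_+,\qquad \zeta^i=\sqrt{|o^i|}.
\end{aligned}\tag{2}$$

Let $\mathbf z^i$ collect $o^i$ and the relay states, and write these equations as $d\mathbf z^i/ds=\mathbf F^i$. In real time we take $s(t)=(1-\cos\pi t)/2$ and

$$\dot{\mathbf z}^i=(\dot s)_+\mathbf F^i-\pi(\dot s)_-\big(\|\mathbf z^i\|^{-1/2}+\|\mathbf z^i\|^{1/2}\big)\mathbf z^i. \tag{3}$$

The last term is zero at $\mathbf z^i=0$. Thus runs alternate with resets.

The agents operate four copies of (3), with clocks shifted by multiples of $1/2$. The estimate of agent $i$ is a convex combination of its four variables $x^i$. The weights are periodic and Lipschitz in $t$, and a copy has positive weight only when its clock is in $[0.21,0.79]$ modulo 2.

Subsections B and C prove Theorem III.3. Subsections D and E prove Theorems III.1 and III.2.

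### B. Storing samples without adding dimensions

A fast estimate can drive a slow system through held samples. Each sample is a new real variable, however, and a continuous system cannot always round it to a digit. We offset every sample so that it also encodes the fine position of an existing variable. One variable is then gained and one is lost.

A *layer* has a step $\tau$ and a rate $\nu\in[1,2]$. Its *epochs* are the intervals $[t_e,t_{e+1}]\subset[-10,10]$, where $t_e=e\tau$. It consists of the following data. In this subsection all norms are maximum norms.

**States and moves.** Each epoch has a set of states $\Omega_e$. A state has coordinates $u\in\mathbb R$ and $b\in\mathbb R^4$, and an *age* $\alpha$ with $|\alpha-\nu t_e|\le1000\tau$. Different states may have equal coordinates.

A *move* of cost $s$ is a vector $M=(\delta u,\delta b,s)$ with $|\delta u|,\|\delta b\|\le s$. The *successor* $\omega+M$ is defined whenever its age is in range. Its coordinates are those of $\omega$ plus $M$. We require $\omega+0=\omega$ and $(\omega+M)+M'=\omega+(M+M')$.

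Let $d(\omega,\tilde\omega)$ be the infimum of the total cost of moving the two states to a common successor, truncated at $\tau$. All distance estimates concern states with $|\alpha-\nu t_e|\le900\tau$. Since moves commute, $d$ is a pseudometric on these states, and:

* **(D1)** If $d<\tau$, the coordinates differ by at most $d$. Applying the same move to both states does not increase $d$.
* **(D2)** Two successors of one state, with coordinates differing by at most $\delta$, have distance at most $3\delta$.
* **(D3)** If $d(\omega,\tilde\omega)<\delta\le\tau$ and $s\ge\|(\delta u,\delta b)\|+2\delta$, then $\omega+(\delta u,\delta b,s)$ is also a successor of $\tilde\omega$.

**Transitions.** There are maps $R_e(\omega,w)\in\Omega_{e+1}$, defined for $|w-u(\omega)|\le200\tau$ and ages in both ranges, that preserve $u$ and $\alpha$. Each has an exceptional set $E_e\subset\{1,2,3,4\}$ of size at most two. The size is at most one if $R_e$ depends on $w$.

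The transition preserves $b_c$ for $c\notin E_e$. For fixed $w$, it commutes with the moves whose $\delta b$ vanishes on $E_e$. Write $\Delta$ for a difference between two arguments or their images. For a constant $A\ge1$ and $d(\omega,\tilde\omega)<\tau$, we require

$$\begin{aligned}
d(R_e(\omega,w),R_e(\tilde\omega,\tilde w))&\le A\big(d(\omega,\tilde\omega)+|\Delta w|\big),\\
\|\Delta (b_{E_e}\circ R_e)\|&\le A\big(\|\Delta b_{E_e}\|+|\Delta w|\big).
\end{aligned}\tag{4}$$

We abbreviate $R\omega=R_e(\omega,u(\omega))$.

**Sheets.** Each $\Omega_e$ is covered by at most $P$ *sheets*. The coordinates on a sheet lie in a cube of side $\tau$. Successors of states in the same sheet coincide whenever their coordinates do. The estimate in (D2) therefore holds on each sheet.

**Lemma III.1.** *Let $\rho$ be an integer exceeding a large absolute constant, let $\Lambda=\rho^3$, and suppose that $\nu-4/\Lambda\ge1$. Every layer has a refinement, denoted by primes, with*

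$$\tau'=\tau/\rho,\quad \nu'=\nu-4/\Lambda,\quad A'\le C(A+\Lambda),\quad P'\le\rho^CP.$$

*For a fine state $\omega'$ and a time $t$ in its epoch, there is a coarse state $G(\omega',t)$ such that:*

1. *Its age is $\nu t+200\tau$, and its coordinate $u$ is within $130\tau$ of $u(\omega')$.*
2. *At the end $t$ of the fine epoch, $G(R'\omega',t)$ equals $RG(\omega',t)$ if a coarse epoch also ends there. Otherwise it equals $G(\omega',t)$.*
3. *$G$ is $C\rho$-Lipschitz in $t$. If $d'(\omega',\tilde\omega')<\tau'$, then $d(G(\omega',t),G(\tilde\omega',t))\le\rho^{-2}d'(\omega',\tilde\omega')$.*

*Proof.* Put $\eta=\tau/\Lambda$. Choose indices $c_e\notin E_e$ with $c_e\ne c_{e-1}$. Coarse epoch $e$ has the following schedule.

* At the end of its first fine epoch, a register $p_e\in\mathbb R$ is sampled.
* At the end of its second fine epoch, $p_{e-1}$ is released.
* At its own end, the coarse transition is executed.

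All other fine transitions are identities.

*States.* A fine state consists of a coarse state $\omega$ and the one or two registers currently held. Its coordinate $u$ is that of $\omega$. Its age is $\alpha'=\alpha(\omega)-2\eta\kappa$, where $\kappa$ is the signed number of samplings and releases since time zero. The fine age range implies $|\alpha(\omega)-\nu t|\le2\tau$ during the fine epoch.

For a held register $p=p_e$, put $c=c_e$ and

$$W=100\tau-3(\alpha'-\nu't_e)\in[85\tau,103\tau].$$

We require $|u-p|\le120\tau+2(\alpha'-\nu't_e)$, which is at most $130\tau$. We also require

$$b_c(\omega)=\eta\Big(2q+(-1)^q\operatorname{sat}\frac{u-p}{W}\Big)\quad\text{for some }q\in\mathbb Z. \tag{5}$$

The integer $q$ is unique unless the saturation equals $\pm1$. In that case two adjacent integers give the same value. Set $b'_c=\Lambda p$ for indices carrying a register, and $b'_c=\Lambda b_c(\omega)$ for the others. Every coarse state of suitable age extends to a fine state, because (5) can be solved for $p$.

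*Moves.* A fine move of cost $s$ changes the fine coordinates as prescribed, keeps each $q$, and updates $b_c(\omega)$ by (5). It changes $u-p$ by at most $2s$ and decreases $W$ by $3s$. Hence both quantities $\pm(u-p)-W$ increase by at least $s$. Saturation is therefore permanent, and the ambiguity in $q$ has no effect.

By (5), $\Lambda b_c(\omega)$ changes by at most $5s\tau/(85\tau)\le s$. The change of $\omega$ is thus a coarse move of cost $s$. This defines the action of moves, and it preserves the bound on $|u-p|$.

*Distance.* Put $Q=d(\omega,\tilde\omega)+\Lambda\|\Delta b(\omega)\|+\Lambda\|\Delta p\|$. We claim that

$$\tfrac13\min(\tau',Q)\le d'\le C\min(\tau',Q). \tag{6}$$

The left inequality follows from the description of moves. For the right one, take a number $\delta>Q$ smaller than $\tau'/200$. If there is none, the inequality is trivial. Move both fine states to the coordinates of the first, with its age increased by $200\delta$.

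If a register has a common $q$ in the two states, the resulting values of $b_c$ agree. Otherwise the two integers are adjacent, and the two saturations were within $\delta/\tau$ of the same endpoint. Both reach that endpoint during the move, so the values again agree. The resulting coarse states coincide by (D3). This proves (6).

*Sampling.* Write $b_c(\omega)=\eta(2q+(-1)^q\chi)$ with $|\chi|\le1$. Then $\chi$ is a continuous zigzag function of $b_c$. Set

$$p=w-110\tau\chi,$$

and make a coarse move of cost $2\eta$ that brings $b_c$ to the value (5). The fine age is unchanged. If $|\chi|=1$, then (5) is saturated, since $|w-u|\le200\tau'\le\tau$. Both choices of $q$ therefore give the same result.

*Release.* Make a coarse move of cost $2\eta$ that brings $b_c$ to

$$\eta\Big(2q+(-1)^q\operatorname{sat}\frac{w-p}{80\tau}\Big),$$

and drop $p$. This expression is saturated whenever the saturation in (5) is within $3/\rho$ of $\pm1$. It is therefore well defined. It also takes the same value on two states with $d'<\tau'$ and no common $q$.

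Sampling and release have exceptional set $\{c\}$. They commute with the required moves, because the two orders give successors of $\omega$ with equal coordinates. Their formulas, together with (D1), (D2) and (6), give (4) with constant $C\Lambda$.

*Coarse transition.* Map $(\omega,p_e)$ to $(R_e(\omega,p_e),p_e)$. This preserves (5) because $c_e\notin E_e$. It does not depend on the fine argument $w$. Its exceptional set is $E_e\cup\{c_e\}$ if $R_e$ depends on its second argument, and $E_e$ otherwise. In both cases the size is at most two. Commutation is inherited, and (4) holds with constant $CA$ by (6).

*Sheets.* Fix a coarse sheet, the integers $q$, and a cube of side $\tau'$ in the fine coordinates. The corresponding states form a fine sheet. Each coarse sheet needs at most $(C\rho\Lambda)^8$ such choices.

*The map $G$.* Let $G(\omega',t)$ be the successor of $\omega$ of age $\nu t+200\tau$ whose coordinates $(u,b)$ are affine in $t$, with the endpoints below. Here $b^+$ is the coarse vector $b$ after applying $R'$.

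| Fine epoch | Start | End |
|---|---|---|
| First | $(p_{e-1},b(\omega))$ | $(p_{e-1},b^+)$ |
| Second | $(p_{e-1},b(\omega))$ | $(p_e,b^+)$ |
| Any other | $(p_e,b(\omega))$ | $(p_e,b(\omega))$ |

The move to $G$ costs at least $198\tau$ and displaces $(u,b)$ by at most $130\tau$. This gives property 1. Property 2 follows from the table and, at a coarse boundary, from commutation of $R_e(\cdot,p_e)$ with moves in $(u,\alpha)$.

If $d'<\tau'$, then (D3) shows that both values of $G$ are successors of $\omega$. Their coordinates differ by at most $Cd'/\Lambda$, by (6) and the formulas for $b^+$. Now (D2) gives both assertions of property 3. ∎

Start with $\tau=1$, $\nu=2$ and identity transitions. The states are all triples in the age range with $|u|,\|b\|\le\alpha+2000$. Apply the lemma repeatedly with $\rho_J=\rho_0+J$. Since $\sum_J4\rho_J^{-3}<1$ and $\log(1/\tau_J)\ge\log J!$, we obtain

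$$\nu_J\ge1,\qquad A_J+\rho_J=\tau_J^{-o(1)},\qquad P_J\le C\tau_J^{-C}. \tag{7}$$

In particular, the states of each epoch have a $\tau^2$-net of size $C\tau^{-C}$.

The composite map $G$ from a layer of step $\tau'$ to any coarser layer of step $\tau$ retains property 2. It changes $u$ by at most $C\tau$ and contracts distances below $\tau'$ by $(\tau'/\tau)^2$. Summing the estimates in property 3 shows that it is $C\rho$-Lipschitz in time, where $\rho$ belongs to the coarser layer. We enlarge $A$ to cover this constant.

### C. Proof of Theorem III.3

Fix $\varepsilon>0$, small in terms of $1/2-\gamma$. Select layers, now indexed by $j\ge0$, and multiples $D_j$ of 20 such that

$$\tau_{j+1}=\tau_j^{1+\varepsilon+o(1)},\qquad D_j=\tau_j^{-\varepsilon^2+o(1)}.$$

We omit the index $j$ and use primes for $j+1$. By (7), after discarding finitely many layers, all constants, logarithms and fixed powers of $A$ below are negligible compared with $D$. All powers of $D$ below are negligible compared with $\tau/\tau'$.

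**Step 1: Embedding the layers.** Split $\mathbb R^{2k}$ into two blocks, and let $\Pi_e$ project onto block $e\bmod2$. For $\omega\in\Omega_e$ with $|\alpha-\nu t_e|\le400\tau$, we construct a curve $\Gamma(\omega;t)$ on $[t_e-\tau,t_e+2\tau]$. We also construct a vector $\Theta_e(\omega)$ in block $e$, with $\|\Theta_e\|\le1$ and $\|\Delta\Theta_e\|\le d/\tau$. Put

$$\begin{aligned}
Y(\omega,t)&=\Gamma(\omega;t)+\tau^2\big(\Theta_e(\omega)+\Theta_{e+1}(R\omega)\big),\\
S(\omega,t)&=\chi_-(t)\Theta_e(\omega)+\chi_+(t)\Theta_{e+1}(R\omega).
\end{aligned}$$

Here $\chi_+$ rises linearly from 0 to 1 in the first third of the epoch, and $\chi_-$ falls from 1 to 0 in the last third. They are otherwise constant. Thus $S$ is continuous across transitions.

Set $\Gamma=0$ for $j=0$. For a state $\omega$ of layer $j+1$, let $\omega(r)$ be its evolution under transitions alone, and put $G_r=G(\omega(r),r)$. Define

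$$\Gamma'(\omega;t)=\frac1{\tau'}\int_{t+\tau'}^{t+2\tau'}\big[\Gamma(G_r;t)+\tau^2S(G_r,r)\big]\,dr. \tag{8}$$

At every level, $\Gamma(R\omega;t)=\Gamma(\omega;t)$ on the common domain. We claim that $\|\dot\Gamma\|\le1$, that $\dot\Gamma$ is $\tau^{-1}$-Lipschitz in time, and that

$$\|\Delta\Gamma\|+\tau\|\Delta\dot\Gamma\|\le\tau d\qquad\text{if }d\le\tau/D. \tag{9}$$

Moreover, if $\bar t$ is the start of the fine epoch and $\bar\omega=G(\omega,\bar t)$, then

$$\begin{aligned}
\|\Gamma'(\omega;t)-\Gamma(\bar\omega;t)-\tau^2S(\bar\omega,\bar t)\|&\le D\tau\tau',\\
\|\dot\Gamma'(\omega;t)-\dot\Gamma(\bar\omega;t)\|&\le D\tau.
\end{aligned}\tag{10}$$

These follow by induction. The integrand in (8) is $CA^2\tau$-Lipschitz in $r$, and its $t$-derivative is $CA$-Lipschitz in $r$. Averaging and differentiating give (10). The bound on $\|\dot\Gamma\|$ follows by summation. The Lipschitz constant of $\dot\Gamma'$ is at most $\tau^{-1}+D\tau/\tau'\le1/\tau'$.

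Changing the fine state by $d'\le\tau'/D'$ changes $G_r$ by at most $(\tau'/\tau)^2A'^4d'$. The left side of (9) at the fine level is therefore at most $CAA'^4(\tau'/\tau)\tau'd'\le\tau'd'$.

Given $\Gamma$, we choose $\Theta_e$ so that, for $|t-t_e|\le\tau$,

$$\frac{d(\omega,\tilde\omega)}\tau\le D\Big(\frac{\|\Pi_e(Y(\omega,t)-Y(\tilde\omega,t))\|}{\tau^2}+C\tau\Big). \tag{11}$$

Bourgain's theorem [14] states that a metric space with $p$ points has a 1-Lipschitz map into Euclidean space that shrinks no distance by more than a factor $C\log p$. Apply it to a $\tau^2$-net with metric $d/\tau$, sending one point to zero. Compose with $D^{-1/2}$ times a standard Gaussian matrix with $k$ rows.

With probability tending to one, this map is $k^{-1/2}$-Lipschitz on the net. For a fixed pair and a fixed time, the Gaussian density bound shows that (11) without its error term fails with probability at most

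$$\big(CD^{-1/2}\log(1/\tau)\big)^k.$$

Take a union bound over the pairs and over a time grid of mesh $\tau^3$. It succeeds for a large $k=k(\varepsilon)$ that is independent of $j$. Extend each coordinate with the same Lipschitz constant [19]. Then (9) gives (11) everywhere.

**Step 2: Tubes.** Divide time into *periods* of length $h=\tau D^{-20}$. For a period in $[t_e-\tau/2,t_e+\tau/2]$, block $e$ is called *live*. Block $e+1$ is also live if the period lies after $t_e+0.4\tau$.

In this period, $(t,\xi)$ is *$r$-close* to $\omega\in\Omega_e$ if:

* $|\alpha-\nu t_e|\le300\tau$;
* $\|\xi-Y(\omega,t)\|\le(10+r)\tau^2$;
* each live block of $\xi-Y(\omega,t)$ has norm at most $r\tau^2$.

Let $\mathcal T_j$ be the $\tau^2D^{-3}$-neighborhood of the $D^{-3}$-close points with $t\in[-\tau,1+\tau]$. Attach to each point of $\mathcal T_j$ the data $(u(\omega),\dot\Gamma(\omega;t))$ of every close point witnessing its membership.

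Two points of $\mathcal T_j$ within $\tau^2D^{-3}$ of each other have witnesses with a common live block. By (9) and (11), their data differ by at most $C\tau$.

Next, (10) has the following consequence.

**(K)** Let $(t,\xi)$ be within $\tau^2D^{-20}$ of $\mathcal T_{j+1}$. In each period containing $t$, there is $\omega\in\Omega_e$ with $|\alpha-\nu t-200\tau|\le\tau$ and $\|\xi-Y(\omega,t)\|\le5\tau^2$. The error in block $e$ is at most $3\tau^2D^{-20}$. So is the error in block $e+1$ if $t\ge t_e+0.35\tau$.

Indeed, take $\omega=\bar\omega$ or $R\bar\omega$. The relevant weights in $S$ equal one. In particular $\mathcal T_{j+1}\subset\mathcal T_j$, and passing to the coarser data changes $u$ by at most $C\tau$ and $\dot\Gamma$ by at most $CD\tau$.

**Step 3: Output and drift.** Consider points of $\mathcal T_j$ and $\mathcal T_{j'}$, with $j\le j'$, at distance $\delta$. Compare their data at the largest level $i\le j$ for which $\delta\le\tau_i^2D_i^{-3}$. If $i<j$, then $D_i\tau_i\le\delta^{1/2-\varepsilon}$. If no such level exists, use boundedness of the data. We obtain

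$$|\Delta u|\le C(\tau_j+\delta^{1/2-\varepsilon}),\qquad \|\Delta\dot\Gamma\|\le C(D_j\tau_j+\delta^{1/2-\varepsilon}).$$

Define $U(t,\xi)$ as the infimum of $u+C\tau_j+C\delta^{1/2-\varepsilon}$ over all levels, tube points and attached data, where $\delta$ is the distance to $(t,\xi)$. Define $B$ in the same way, coordinatewise, from $\dot\Gamma$ and $D_j\tau_j$. Truncate both maps outside the range of the data. They are bounded and $(1/2-\varepsilon)$-Hölder, and

$$|U-u|\le C\tau,\qquad \|B-\dot\Gamma\|\le CD\tau\qquad\text{on }\mathcal T_j. \tag{12}$$

Let $B_j$ be a mollification of $B$ at radius $\tau^2D^{-4}$, and let $\Phi$ be its flow. At $D^{-3}$-close points,

$$\|B_j-\dot\Gamma\|\le CD\tau,\qquad \|\nabla B_j\|\le D^6/\tau. \tag{13}$$

Hence flowing for one period changes the error $\xi-Y$ by at most $D^{-18}\tau^2$, as long as the point stays $D^{-3}$-close.

**Step 4: A controller for one level.** Fix a period $[t_0,t_0+h]$. The *residual* of $\omega$ at $\xi$ is $\tau^{-2}\|\Pi_e(\xi-Y(\omega,t_0))\|$. Let $\varrho(\xi)$ be $D^{-40}$ plus the infimum of the residuals over states with $|\alpha-\nu t_e|\le300\tau$. Call such a state a *candidate* if its residual is at most $3\varrho$. By (11), candidates are within $7D\tau\varrho$ of each other.

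Take a partition of unity whose supports have diameter at most $\tau^2D^{-40}/10$. At each center choose a state with residual at most $\varrho$, and average the coordinates of these states. On the $D^{-4}$-close points this gives locally Lipschitz functions $(\hat u,\hat b,\hat\alpha)$, within $7D\tau\varrho$ of the coordinates of every candidate.

For $c\in[-1,1]$, let $\omega^+(\xi,c)$ be the successor of a candidate with

$$u=\hat u+ch/2,\qquad b=\hat b,\qquad \alpha=\hat\alpha+40D\tau\varrho+\operatorname{proj}_{[h/2,3h]}(\nu t_0-\hat\alpha). \tag{14}$$

By (D3), this state does not depend on the candidate. Define

$$Z(\xi,c)=Y(\omega^+,t_0+h)-\Phi_{t_0\to t_0+h}(\xi).$$

Multiply $Z$ by a cutoff that equals one on the $D^{-5}$-close points and vanishes at distance $\tau^2D^{-5}$ from them. Locally one candidate can be used throughout, so (D2) shows that $Z$ is $D^C$-Lipschitz in $(\xi,\tau^2c)$.

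If $\xi$ is $r$-close to $\omega$, with $D^{-40}\le r\le D^{-5}$, then $d(\omega^+,\omega)\le C(D\tau r+h)$. Consequently

$$\|Z-(Y(\omega,t_0)-\xi)\|\le(D^2r+2D^{-18})\tau^2. \tag{15}$$

The same calculation gives $\|Z\|\le11\tau^2$ everywhere.

Let $\phi_1,\phi_2,\phi_3$ be tent functions of integral one on the successive thirds of the period. Add states $v\in\mathbb R^{2k}$ and $\ell\in\mathbb R$, and write $c=\operatorname{sat}(\ell D^{20}/\tau^2)$. Put $\theta_j=\tau D^{28}$. The controller $F_j$ is

$$\begin{aligned}
\dot\ell&=D\phi_1\,\tau^2D^{-20}\big(\operatorname{sat}(\sigma/\theta_j)-c\big),\\
\dot v&=D\phi_2\big(Z(\Phi_{t\to t_0}\xi,c)-\bar v\big),\\
\dot\xi&=B_j(t,\xi)+\phi_3\bar v,
\end{aligned}\tag{16}$$

where $\bar v$ is the projection of $v$ onto the ball of radius $11\tau^2$. It reads the input, loads a displacement, and applies it.

Define the *core* by the conditions that $\|(v,\ell)\|$ and the distance from $(t,\xi)$ to $\mathcal T_{j+1}$ are at most $\tau^2D^{-20}$.

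**Lemma III.2.** *Start (16) in the core, at any time. Then $\|v\|\le11\tau^2$ and $|\ell|\le\tau^2D^{-20}$, and throughout each period $(t,\xi)$ is $D^{-5}$-close to a single state. After the first period, the coordinate $u$ of this state changes by $ch/2$ plus an error from one period to the next. The absolute errors sum to at most $CD^{-2}\tau$ over any interval of length $\tau$.*

*Proof.* The bounds on $v$ and $\ell$ follow from (16). During the second third of a period, both $c$ and $\Phi_{t\to t_0}\xi$ are constant.

The first period may be incomplete. Use the state supplied by (K). The applied displacement is a fraction of a convex combination of $Z$ and the initial $v$. By (13) and (15), the error stays below $D^{-15}\tau^2$ in every block for which (K) gives a small error. Its full norm stays below $6\tau^2$.

Now suppose that a complete period begins $D^{-13}$-close to a state. By (13) and (15), the solution stays $D^{-10}$-close to it. After loading, $\|v-Z\|\le Ce^{-D}\tau^2$. The points close to a fixed state form a convex set at each time, so (13) and Gronwall's inequality give

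$$\|\xi(t_0+h)-Y(\omega^+,t_0+h)\|\le2D^{-14}\|Z\|+Ce^{-D}\tau^2. \tag{17}$$

Use $\omega^+$ in the next period. The full error in (17) is at most $D^{-13}\tau^2$. If the full error was already this small, (15) gives $\|Z\|\le D^{-10}\tau^2$, and (17) improves to $D^{-23}\tau^2$.

The second block is accurate when it becomes live, because either (K) applied to it or a complete period has elapsed. At $t_e+\tau/2$, replace the state by its image under $R$. This preserves the error in the new live block and leaves the full error below $10\tau^2$. The induction therefore continues.

Apart from a bounded number of periods after the start and after each such replacement, we have $\varrho\le2D^{-23}$. The coordinate errors in (14) are then at most $CD^{-2}h$. In the exceptional periods they are at most $CD^{-12}\tau$. This proves the bound on their sum. Finally, since $1\le\nu\le2$, the last term of (14) keeps $\alpha-\nu t$ in $[-\tau,210\tau]$. ∎

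**Step 5: Assembly.** Let $\kappa_j\in[0,1]$ be a product of Lipschitz cutoffs. It vanishes outside the core and when $\zeta\ge2\theta_j$. It equals one when both core conditions hold with half their radius and $\zeta\le\theta_j$. Put

$$F=F_0+\sum_{j\ge0}\kappa_0\cdots\kappa_j\,(F_{j+1}-F_j). \tag{18}$$

By (12) and (16), the $j$th summand has norm at most $CD^{22}\tau$. Its Lipschitz constant in time and state is at most $\tau^{-1-C\varepsilon}$. Here (13) bounds the derivative of $\Phi$ wherever $Z\ne0$. Interpolation bounds its $\gamma$-Hölder seminorm by $\tau^{1-2\gamma-C\varepsilon}$, which is summable. Its Lipschitz constant in $(\sigma,\zeta)$ is at most $CD^{22}\tau/\theta_j=CD^{-6}$, which is also summable.

The closures of the time-zero slices of the tubes are nonempty, compact and nested. Choose $\xi^0$ in their intersection, and set

$$z=(\xi-\xi^0,v,\ell),\qquad H=3\big(U(t,\xi)-U(0,\xi^0)\big),\qquad V_j=D^{27}.$$

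The three limits in the theorem hold because $\varepsilon^2\ll\varepsilon$.

Fix $j$ and any solution with $\zeta\le\theta_{j-1}$. As long as $\kappa_0,\dots,\kappa_{j-1}$ equal one, the solution obeys (16) whenever $\kappa_j=0$. Every maximal interval of this kind begins in the core. By (K) and Lemma III.2, the solution is always $D^{-5}$-close to some state, and $\|(v,\ell)\|\le12\tau^2$. These bounds lie strictly inside the state conditions that make the coarser cutoffs equal to one. They therefore hold on all of $[0,t_1]$. This argument does not use uniqueness.

Along the solution, $F$ is a convex combination of the $F_i$ with $i\ge j$ and their limit. Hence $\|\dot\xi-\dot\Gamma\|\le D^{22}\tau$ for the attached data. For a time $\tau D^{-26}$ within one period, the same state thus remains a witness of membership in $\mathcal T_j$. By (12), the output changes by at most $C\tau$ in that time. This proves (i).

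If $\zeta\ge2\theta_j$ on $I$, then Lemma III.2 applies throughout $I$. Give $\hat y$ the slope $3c/2$ on each period, using the held value of $c$. Add three times the errors of the lemma, spread uniformly over intervals of length $\tau$. This changes the slope by $O(D^{-2})$. On the at most two periods that are not contained in $I$, use the slope $\frac32\operatorname{sgn}\sigma$.

With a matching initial value, $|y-\hat y|\le C\tau$. On a period where $|\sigma|\ge\theta_j$, (16) gives $c\operatorname{sgn}\sigma\ge1-2e^{-D}$. Since $h\le\theta_j/V_j$, this proves (ii). ∎

### D. Proof of Theorem III.1

**Lemma III.3.** *Let $\varphi(y,s)$ be convex in $y\in\mathbb R^q$, with uniformly Lipschitz gradient and $\|\nabla\varphi\|\ge\mu_0\operatorname{dist}(y,\arg\min\varphi(\cdot,s))$. Let $y(s)$ be a Lipschitz curve. Suppose that $\nabla\varphi$ is $K_0$-Lipschitz in $s$ on the segments from the curve to its nearest minimizers.*

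*Let $\beta\ge2K_0/\mu_0$. Suppose that $|\dot y_k|\le2\beta$, and that $\dot y_k\partial_k\varphi\le-\beta|\partial_k\varphi|$ whenever $|\partial_k\varphi|\ge E$. If initially $\|\nabla\varphi\|\le E$, then always $\|\nabla\varphi\|\le CE$, with $C$ independent of $E$.*

*Proof.* Put $W=\varphi(y(s),s)-\min\varphi(\cdot,s)$. This is comparable to $\|\nabla\varphi\|^2$. Integrating the time variation of the gradient along the stated segments shows that $W$ is Lipschitz and that, almost everywhere,

$$\dot W\le\nabla\varphi\cdot\dot y+\frac{K_0}{\mu_0}\|\nabla\varphi\|\le-\frac\beta2\|\nabla\varphi\|+3q\beta E.$$

Thus $W$ cannot increase while $\|\nabla\varphi\|\ge6qE$. ∎

Consider a run that starts at zero, for $s\in[0,0.9]$. Let $\tilde f^i$ be a potential of $g^i$. It is $m$-strongly convex and $l$-smooth, and the minimizer of $\sum_i\tilde f^i$ has norm at most $C_0/m$. Real time is Lipschitz in $s$ on $[0.05,0.9]$. Hence $g^i$ is $K$-Lipschitz in $s$ on the ball of radius $C_0/m+1$, with $K$ depending only on the constants of Assumption II.1. For $N\ge2$, choose

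$$\beta_r\ge\frac{2l\lambda_N\sqrt N K}{m\lambda_2^2},\qquad \beta_x\ge\frac2m\Big(\sqrt NK+2\beta_r\lambda_N\sqrt{nN}\Big).$$

For $N=1$, omit $r$ and the terms involving $L$.

We claim that $\sigma\equiv0$. It vanishes initially. If it does not vanish identically, then for each large $j$ there is a first time $s_1$ at which $\|\sigma\|_\infty=\theta_{j-1}$. By (2), all $\zeta^i\le\theta_{j-1}$ up to $s_1$. Theorem III.3(i) then gives

$$\|\sigma(s)-\sigma(s')\|\le C(\theta_j+V_j|s-s'|). \tag{19}$$

Put $E=\theta_jV_j^2$, and let $s_2<s_1$ be the first time at which $\|\sigma\|_\infty=E$. By (19), some agent has $\|\sigma^i\|_\infty\ge E/2$ for a time $\theta_jV_j/C$ preceding $s_2$.

If the maximum in (2) is at least $2M$ for a time $M$, then $\zeta^i\ge M$ from then on. Apply this along shortest paths, starting with $M=2^N\theta_j$ and halving at each step. The total time is at most $2^{N+1}\theta_j$. For large $j$, all $\zeta^i$ are therefore at least $2\theta_j$ on $[s_2,s_1]$.

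Theorem III.3(ii) supplies Lipschitz curves $\hat x,\hat r$ within $C\theta_j$ of $x,r$ on this interval. By (19), each component moves in the direction of its input whenever that input exceeds $C\theta_j$ in magnitude. Apply Lemma III.3 to $\hat x$ and

$$\varphi(x,s)=\sum_i\tilde f^i(x^i,s)+x^\top L\hat r(s).$$

Since $\sigma_x=-\nabla\varphi(\hat x,s)+O(\theta_j)$, we obtain $\|\sigma_x\|\le CE$. Thus $\|x-X(\hat r,s)\|\le CE$, where $X(r,s)$ attains the minimum in

$$\psi(r,s)=-\min_x\Big(\sum_i\tilde f^i(x^i,s)+x^\top Lr\Big).$$

The function $\psi$ is constant along $\ker L$ and is $\lambda_2^2/l$-strongly convex on its orthogonal complement. Its gradient $-LX$ is Lipschitz in $r$, and is $\lambda_N\sqrt NK/m$-Lipschitz in $s$. Also $\sigma_r=-\nabla\psi(\hat r,s)+O(E)$. A second application of Lemma III.3 gives $\|\sigma_r\|\le CE$.

The use of $K$ in both applications is justified. Since $\|\sigma\|_\infty\le\theta_{j-1}$, strong convexity puts all primal points involved within $C\theta_{j-1}$ of the common minimizer.

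We have obtained $\theta_{j-1}\le C\theta_jV_j^2$, which is false for large $j$. Hence $\sigma\equiv0$. The equation $\sigma_r=0$ gives consensus, and summing $\sigma_x^i=0$ gives $\sum_ig^i=0$. Therefore $x^i=x^\star(t)$ for $s\in[0.1,0.9]$.

During a reset, $\arctan\sqrt{\|\mathbf z^i\|}$ decreases at rate $\frac\pi2(\dot s)_-$ until it vanishes. A complete reset thus brings every state to zero. For $t\ge2$, every copy with positive weight has completed a reset and is in a run with $s\in[0.1,0.9]$. All estimates are then exact. Rescaling time, and $C_1$ with it, replaces 2 by $T$.

Boundedness of $F$ and $H$, together with the resets, gives global existence and bounded states. The regularity follows from Theorem III.3, (2) and (3). Each of the four copies broadcasts $(x^i,r^i,\zeta^i)$ and evaluates one gradient. ∎

### E. Proof of Theorem III.2

Let $f^1=\frac m2\|x\|^2-y(t)x_1$, and let $f^i=\frac m2\|x\|^2$ for $i\ne1$. Take a smooth $\phi$ supported in $[0,2]$ with $\phi(1)=1$, and put

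$$y(t)=cs\sum_{k\ge0}\epsilon_k\,\phi\big((t-k)/s\big),\qquad \epsilon_k\in\{0,1\}.$$

For a small fixed $c>0$, these costs are admissible for all $0<s\le1/2$.

Suppose that the signal and a solution have been chosen up to time $k$. Continue the solution once for each value of $\epsilon_k$. At time $k+s$ the two minimizers differ by $cs/(Nm)$. We show that some fixed agent's two estimates differ by $o(s)$, uniformly in the past.

In case (a), choose agent 1 at one end of a diameter. Let $M_q$ be the largest difference on $[k,k+s]$ between the two states of any agent at distance at least $q$ from agent 1. Boundedness and regularity give

$$M_0\le Cs,\qquad M_q\le CsM_{q-1}^{\gamma}\quad(q\ge1).$$

The estimates of an agent at distance $d$ therefore differ by at most $Cs^{\gamma+\dots+\gamma^{d+1}}=o(s)$.

In case (b), the gradients at a common point differ by at most $Cs$. For small $s$, this gives

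$$M_0\le Cs(M_0^\gamma+s)\le Cs(\sqrt{M_0}+s).$$

Hence $M_0\le Cs^2$, and the estimates differ by at most $Cs^{2\gamma}=o(s)$.

Fix a sufficiently small $s$. One of the two continuations has error at least $cs/(4Nm)$ at time $k+s$. Choosing it for every $k$ completes the proof. ∎

## IV. EXAMPLE

The five-agent problem in [1] has costs $f^i(x,t)=ix^2+\sin(0.05\,it)\,x$. They are admissible with $m=2$, $l=10$, $C_0=1$ and $C_1=1/4$. By Theorem III.1, an algorithm of any regularity below $1/2$ can produce

$$x^\star(t)=-\frac1{30}\sum_{i=1}^5\sin(0.05\,it)$$

exactly after a prescribed time. The same algorithm remains exact if the sinusoids are replaced by arbitrary signals bounded by 1 with slopes bounded by $1/4$.

The obstruction appears already on small graphs. Theorem III.2(a) excludes every $\gamma>(\sqrt5-1)/2$ as soon as there are two agents. It excludes $\gamma=0.55$ at diameter 2 and $\gamma=0.51$ at diameter 4. These statements are analytical, and we report no simulation.

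## V. CONCLUSION

Exact distributed tracking needs no discontinuity, growing gain, Hessian or model of the time variation. For costs whose gradients vary at a bounded rate, the supremum of the Hölder exponents that permit it on all connected graphs is $1/2$.

The positive result is an existence theorem. The relay is chosen probabilistically, has a large dimension and has structure at arbitrarily fine scales. The agents also need a common clock and bounds on the cost and graph parameters. The endpoint $\gamma=1/2$ and the critical exponent for costs that are smoother in time remain open.

## REFERENCES

[1] A.-S. Esteki and S. S. Kia, "Distributed unconstrained optimization with time-varying cost functions," arXiv:2212.09472, 2022.

[2] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Process.*, vol. 64, 2016.

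[3] S. Rahili and W. Ren, "Distributed continuous-time convex optimization with time-varying cost functions," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] F. Chen, Y. Cao and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

[6] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv:2407.08037, 2024.

[7] M. Doostmohammadian, A. A. Ghods, A. Aghasi, Z. R. Gabidullina and H. R. Rabiee, "Using non-Lipschitz signum-based functions for distributed optimization and machine learning: trade-off between convergence rate and optimality gap," arXiv:2608.01220, 2026.

[8] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

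[9] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638, 2021.

[10] P. Hartman, "A differential equation with non-unique solutions," *Amer. Math. Monthly*, vol. 70, 1963.

[11] L. R. Marino, "General theory of metastable operation," *IEEE Trans. Comput.*, vol. C-30, 1981.

[12] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[13] B. R. Hunt and V. Y. Kaloshin, "Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces," *Nonlinearity*, vol. 12, 1999.

[14] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, vol. 52, 1985.

[15] D. Morozov, K. Beketayev and G. Weber, "Interleaving distance between merge trees," *TopoInVis*, 2013.

[16] C. De Lellis and L. Székelyhidi Jr., "Dissipative Euler flows and Onsager's conjecture," *J. Eur. Math. Soc.*, vol. 16, 2014.

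[17] J. Wang and N. Elia, "A control perspective for centralized and distributed convex optimization," *IEEE Conf. Decision and Control*, 2011.

[18] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[19] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.
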